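# AccordFED: Learning a Common Model Beyond One Third Byzantine Clients, and a Threshold at Two Fifths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer-to-peer federated learning methods that check received models against clean local data can protect each benign client even when most clients are compromised. They do not ensure that the benign clients end up with the *same* model. We determine the statistical price of this requirement in decentralized linear regression. There are $N$ clients, each with $n$ samples in dimension $d$ and noise variance $\sigma^2$. A fraction $\beta$ of them are Byzantine, a common coin is available, and signatures are not. If an expected fraction $\rho$ of benign pairs may disagree and $N\gtrsim\log(1/\rho)$, the minimax error in units of $\sigma^2/n$ is of order $d/N+1$ for $\beta<1/3$, $d/N+\rho^{-2}$ for $1/3<\beta<2/5$, and $d\rho^{-2}$ for $\beta>2/5$. Thus the classical one-third barrier can be crossed at a dimension-free cost. Beyond two fifths, no common model improves on training alone by more than a constant factor, whatever the communication and computation. The upper bounds are attained by a protocol that we call AccordFED.

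## 1. Introduction

The purpose of federated learning is to turn many small datasets into one global model. Without a trusted server, the clients must estimate the model accurately, and they must also agree on it. Compromised clients can obstruct the second task by sending different, individually plausible updates to different peers. Work on these tasks falls into three categories: (1) defenses based on trusted local data, (2) defenses based on Byzantine agreement, and (3) replicable learning.

The first category includes Zeno [2], FLTrust [3], and SureFED of Heydaribeni et al. [1], which is our starting point. Each SureFED client keeps a clean local model and uses it to screen its neighbors. The method is designed to tolerate a compromised majority, and it is analyzed for linear regression under two specific attacks. Semi-verified learning [4] shows that trusted data protects a single learner against arbitrary attacks. These guarantees concern the accuracy of each learner separately.

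In the second category, the tolerated fraction of compromised clients is below one third. This bound is necessary for classical agreement without signatures [6, 7]. It remains necessary for error-free vector consensus with relaxed validity [9], and for asynchronous collaborative learning [8]. See [10] for recent work on validity conditions.

Methods in the third category agree without communicating, by using shared randomness [11]. They are immune to attacks but gain nothing from other clients. Their sample complexity for mean estimation is essentially quadratic in the dimension [12].

This leaves open the question raised by the design of SureFED: *when too many clients are compromised for Byzantine agreement, can clean local data still produce one global model that is worth having?* We answer it with matching upper and lower bounds. The table gives the order of the minimax mean square error in units of $\sigma^2/n$. Training alone gives $d$.

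| Compromised fraction | Separate models | One common model |
|---|---|---|
| $0<\beta<1/3$ | $d/N+1$ | $d/N+1$ |
| $1/3<\beta<2/5$ | $d/N+1$ | $d/N+\rho^{-2}$ |
| $2/5<\beta<1$ | $d/N+1$ | $d\,\rho^{-2}$ |

The first row and the middle column follow from known techniques. To our knowledge, the other two entries and the threshold $2/5$ between them are new. The rate does not change at $\beta=1/2$.

Our contributions are the following.

- We give an agreement protocol for $f<2N/5$ compromised clients that works in any countable metric space. If the benign inputs are within distance $r$ of each other, then with probability $1-\rho$ all benign clients output the same point, within $O(r/\rho)$ of their inputs.
- We prove that beyond $2/5$ every protocol has error $\Omega(d\sigma^2/(n\rho^2))$. This holds even if the models only need to agree up to a small multiple of $\sigma/\sqrt n$.
- We show that local validation brings the benign models within average distance $O(\sigma/\sqrt n)$ of each other for every $\beta<1$, even when they are much farther from the truth. This makes the upper bounds tight in $d$, $N$, $n$ and $\rho$.
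- We deduce that signatures can reduce the error by a factor of order $d$, and that below $2/5$ a common classifier can be learned for any countable VC class.

Several ingredients come from earlier work.

- The initial estimate is list decoding in the style of [4, 5].
- The trust weights adapt Q-aggregation [13] and its online form [14]. The principle that small improvement forces nearby predictors is also used in [15].
- The agreement protocol combines the information-gathering tree of [6], stabilization of views [16], and min-hashing [17]. Its combinatorial core adapts Shepherd's analysis of claw-free, net-free graphs [18].
- The lower bound combines the simulation method of [7], the contamination argument of [19], delayed walks on invariant percolation [20], and Markov type [21] as used in [22].

## 2. Background

### 2.1. Byzantine Broadcast

Byzantine broadcast lets a sender distribute a value so that all benign clients record the same value, and record the correct one if the sender is benign. In a synchronous complete network it is possible when $f<N/3$ [6]. With ideal digital signatures it is possible for every $f$ [23].

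### 2.2. Correlated Sampling

Consider all distributions on a countable set, or all distributions with a density on $\mathbb R^d$. One shared random seed can assign to every such distribution $\pi$ a sample $\mathsf S(\pi)\sim\pi$ so that

$$\mathbb P\big(\mathsf S(\pi)\ne \mathsf S(\pi')\big)\le 2\,\mathrm{TV}(\pi,\pi') \tag{1}$$

for every pair $\pi,\pi'$ [24]. We also use the standard bound $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le \|a-a'\|/2$.

## 3. Problem Statement

### 3.1. System Model

The $N$ clients communicate for a fixed finite number of synchronous rounds over a complete network. A client knows who sent each message, but messages carry no signatures. Missing or malformed messages are replaced by a default value. After each round, a common coin [25] publishes fresh randomness. Our lower bounds apply a fortiori to sparser and time-varying graphs.

A benign client $i$ observes $n$ labels $A_i\theta^*+\varepsilon_i$, where $\theta^*\in\mathbb R^d$ and the $\varepsilon_i\sim\mathcal N(0,\sigma^2I_n)$ are independent. The fixed designs may differ between clients, and satisfy $nI/\chi\preceq A_i^\top A_i\preceq \chi nI$ for a constant $\chi$. Write $\nu=\sigma^2/n$.

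By adding noise to its least squares estimate, a client obtains a sample of $\mathcal N(\theta^*,\chi\nu I)$. Conversely, by sufficiency, its dataset can be generated from a sample of $\mathcal N(\theta^*,\nu I/\chi)$. So in the protocol and in all proofs we rescale and assume that

$$\nu=1\quad\text{and client } i \text{ holds } Z_i\sim\mathcal N(\theta^*,I).$$

A client can split $Z_i$ into $k$ independent samples of $\mathcal N(\theta^*,kI)$. It takes $Z_i+G_a-\bar G$, where $G_1,\dots,G_k$ are independent $\mathcal N(0,kI)$ vectors with mean $\bar G$.

### 3.2. Threat Model

Fix a known $\beta\in(0,1)$, and put $f=\lfloor\beta N\rfloor$ and $h=N-f$. An unknown set $H$ of at least $h$ clients is benign. One adversary controls the others and may send arbitrary, inconsistent messages. It knows $\theta^*$ and sees all messages, including those of the current round. It does not see the private data and private randomness of benign clients, or future values of the coin.

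**Definition 3.1 (Agreement and Risk).** Let $\hat\theta_i$ be the output of client $i$. A protocol achieves *$(\eta,\rho)$-agreement* if, for every $\theta^*$, $H$ and attack, the expected fraction of pairs $(i,j)\in H^2$ with $\|\hat\theta_i-\hat\theta_j\|>\eta$ is at most $\rho$. Its *risk* is the worst-case value of $\mathbb E\operatorname{avg}_{i\in H}\|\hat\theta_i-\theta^*\|^2$. We write $\mathcal R(\eta,\rho)$ for the infimum of the risk over protocols that achieve $(\eta,\rho)$-agreement.

The case $\eta=0$ asks for identical models. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\beta$ and $\chi$.

## 4. AccordFED: A Framework for Learning a Common Model

AccordFED has three components. The first makes each benign model accurate, the second makes the models close, and the third makes them equal. Each client begins by splitting $Z_i$ into independent samples $W_i,W_i',V_i\sim\mathcal N(\theta^*,3I)$.

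**(1) Initial Estimation.** Every client sends $W_i$ to all clients. For a set $S$ of clients, let $\mu_S$ be the mean of the vectors that client $i$ received from $S$. Call $S$ *tight* if $|S|=h$ and the matrix with rows $W_j-\mu_S$, $j\in S$, has operator norm at most $5\sqrt{d+N}$.

Client $i$ picks a maximal family of tight sets whose pairwise intersections have size less than $h^2/(2N)$. Its estimate $y_i^0$ is the orthogonal projection of $W_i'$ onto the affine hull of $W_i$ and the means of these sets.

**(2) Locally Validated Aggregation.** Set

$$L=\lceil d/N\rceil,\qquad \Lambda=C_1\sqrt{d+N},\qquad m=\lceil 11L^2\Lambda^2\rceil,\qquad \lambda=\frac1{24m},$$

where $C_1$ is fixed in Appendix A. Client $i$ splits $V_i$ into $V_i^1,\dots,V_i^m\sim\mathcal N(\theta^*,3mI)$. For each layer $\ell\le L$ it keeps trust weights $(p_j^\ell)_{j\le N}$, initially uniform.

There are $m$ passes, and pass $\tau$ starts from $y_i^0(\tau)=y_i^0$. For $\ell=1,\dots,L$, every client sends $y_i^{\ell-1}(\tau)$ to all clients. Client $i$ projects the vector received from $j$ onto the ball of radius $2\ell\Lambda$ around $y_i^0$, calls the result $a_j$, and sets

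$$y_i^\ell(\tau)=\sum_j p_j^\ell a_j,\qquad b_j=a_j-y_i^\ell(\tau).$$

It uses $V_i^\tau$ only after the whole pass. In each layer it then multiplies $p_j^\ell$ by $e^{-\lambda g_j}$ and renormalizes, where

$$g_j=\tfrac12\|b_j\|^2+2\langle b_j,\;y_i^\ell(\tau)-V_i^\tau\rangle. \tag{2}$$

The resulting model $y_i$ is the average of $y_i^\ell(\tau)$ over $1\le\ell\le L$ and $1\le\tau\le m$.

**(3) Quorum Exploration.** This component is used when $1/3<\beta<2/5$. It takes inputs $x_i$ in a countable metric space, a distance $r$, and an integer $K\ge2$. Put $D=KN^{K+2}$.

The clients relay everything they hear for $K+D+2$ rounds. A *word* is a sequence of client names. Client $i$ records $t(i)=x_i$. For each nonempty word $w$, it records as $t(iw)$ the value that the first client of $w$ reports as its own $t(w)$. Hence

$$t(iw)=t(w)\quad\text{whenever } i \text{ and the first letter of } w \text{ are benign.} \tag{3}$$

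After the last round, the coin picks a depth $k$ uniformly from $\{1,\dots,D\}$.

**Definition 4.1 (States and Quorums).** The *state* of a word $w$ is
$$[w]=\big(\mathrm{last}(w),\ (t(wv))_{0\le|v|\le k}\big),$$
and its *value* is $t(w)$. A set $S$ of $h$ clients is a *quorum at* the word $u$ if:

1. $\mathrm{last}(u)\in S$ and $[u\,\mathrm{last}(u)]=[u]$;
2. $[ujl]=[ul]$ for all $j,l\in S$;
3. the values $t(uj)$, $j\in S$, are pairwise within distance $r$.

The word $ij_1\cdots j_\ell$ is *credible*, with $\ell$ steps, if each $j_a$ belongs to a quorum at $ij_1\cdots j_{a-1}$. Let $B_i(\ell)$ be the set of states of credible words that start with $i$ and have at most $\ell$ steps.

A state is one version of a client, together with what that version claims to have heard. A quorum is a set of versions that could all be benign together. The coin gives every possible state an independent uniform rank in $[0,1]$. Client $i$ outputs the value of the lowest-ranked state in $B_i(K)$.

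We also use a *median rule*: among $N$ vectors, select one that minimizes the radius of the ball around it containing more than $N/2$ of them. Ties are broken by client name.

> **Algorithm 1: AccordFED at client $i$**
>
> 1. Compute $y_i$ by components (1) and (2).
> 2. If $\beta<1/3$: send $y_i$ by Byzantine broadcast, apply the median rule, and output the result.
> 3. If $1/3<\beta<2/5$: exchange the $y_j$ and apply the median rule. Round the result to a point $x_i\in\mathbb Q^d$ within distance 1. Run component (3) with $r=16s_0+2$ and $K=\lceil 2000/\rho\rceil$, where $s_0$ is the constant of Theorem 5.2.
> 4. If $\beta>2/5$: using the final coin as the seed, output $\mathsf S\big(\mathcal N(y_i,(C/\rho)^2I)\big)$.

## 5. Learning and Robustness Analysis

All proofs are in the Appendix. Theorems 5.4 and 5.5 and Corollary 5.6 use the following assumption.

**Assumption 5.1 (Network Size).** $0<\rho\le10^{-3}$ and $N\ge C\log(1/\rho)$ for a sufficiently large $C$.

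No relation between $N$ and $d$ is assumed. We begin with the first two components. Let $\bar y=\operatorname{avg}_{i\in H}y_i$, and define the *spread* $s$ by $s^2=\operatorname{avg}_{i\in H}\|y_i-\bar y\|^2$.

**Theorem 5.2 (Learning Close Models).** For every $\beta\in(0,1)$ there is a constant $s_0$ such that, under every attack and with $\nu=1$,

$$\mathbb E\operatorname*{avg}_{i\in H}\|y_i-\theta^*\|^2\le C\Big(\frac dN+1\Big),\qquad \mathbb E s^2\le C,\qquad \mathbb P(s>s_0)\le3e^{-N/2}.$$

The bounds on the spread do not depend on $d$. The next theorem turns closeness into equality, again at no cost in the dimension.

**Theorem 5.3 (Agreement Below Two Fifths).** Let $f<2N/5$. In component (3), every benign client outputs a point within distance $Kr$ of its input. If the benign inputs are pairwise within distance $r$, then under every attack all benign outputs are equal with probability at least $1-1000/K$.

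The adversary can invent exponentially many versions of the clients. Below $2/5$, however, the credible versions are arranged essentially along a line, so $|B_i(\ell)|$ grows at most linearly in $\ell$. Two benign clients therefore hold almost the same set. From $2/5$ on, the credible versions can branch into a tree. The next theorem shows that this defeats every protocol.

**Theorem 5.4 (Lower Bounds).** For every $\beta\in(0,1)$ and every $\eta$, we have $\mathcal R(\eta,\rho)\ge c\nu(d/N+1)$. If $\eta\le c\sqrt\nu$, then also:

- (a) $\mathcal R(\eta,\rho)\ge c\nu\rho^{-2}$ when $\beta>1/3$;
- (b) $\mathcal R(\eta,\rho)\ge c\nu d\rho^{-2}$ when $\beta>2/5$.

The attacks only run copies of the prescribed protocol on fabricated data. They do not read messages exchanged between benign clients. Combining the three theorems gives our main result.

**Theorem 5.5 (The Price of a Common Model).** For $0\le\eta\le c\sqrt\nu$,

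$$\mathcal R(\eta,\rho)\asymp\frac{\sigma^2}{n}\cdot\begin{cases}d/N+1,&0<\beta<1/3,\\ d/N+\rho^{-2},&1/3<\beta<2/5,\\ d\,\rho^{-2},&2/5<\beta<1.\end{cases}$$

AccordFED attains these rates with $\eta=0$. In the first two cases, all benign clients agree simultaneously with probability at least $1-\rho$. For $\eta\ge C\sqrt{\nu/\rho}$, we have $\mathcal R(\eta,\rho)\asymp\nu(d/N+1)$ for every $\beta\in(0,1)$.

For fixed $\rho$ and $\beta>2/5$, tightening the tolerance $\eta$ by a constant factor thus multiplies the optimal error by order $\min(d,N)$. This is the entire benefit of collaboration. Signatures restore it.

**Corollary 5.6 (Signatures).** With ideal signatures, $(0,\rho)$-agreement is achievable with risk $C\nu(d/N+\rho^{-2})$ for every $\beta<1$. For $\beta>2/5$ and $N\ge d$, signatures therefore reduce the minimax risk by a factor $\Omega(d)$.

Quorum exploration also applies beyond regression.

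**Corollary 5.7 (Classification).** Let $f<2N/5$ and $\rho\le1/2$. Suppose the benign clients each hold $n$ independent samples from one distribution. For any countable class of binary classifiers of VC dimension $v\ge1$, they can output classifiers that are all equal with probability at least $1-\rho$ and have expected excess error

$$O\Big(\rho^{-1}\log(1/\rho)\sqrt{(v+\log N)/n}\Big).$$

This includes threshold functions on the integers, which cannot be learned replicably [26, 27].

## 6. Conclusion

Clean local data can protect the accuracy of each client against any fixed fraction of attackers. Without signatures, it supports a useful common model only up to two fifths. Beyond that point, a system must accept separate models, add infrastructure such as signatures, or give up the gain from collaboration.

Our results are information-theoretic. The protocol assumes a complete network, well-conditioned designs, a common coin and a known bound $\beta$. Component (1) uses exhaustive search, and component (3) uses $N^{O(1/\rho)}$ rounds with messages exponentially long in the number of rounds. We leave open an efficient protocol between $1/3$ and $2/5$, and the rates exactly at these two fractions.

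## Appendix

### A. Proof of Theorem 5.2

**Initial estimates.** The family chosen by a client has at most $2N/h$ members. Otherwise, $k=\lceil2N/h\rceil$ of them would have a union of size at least $kh-\binom k2h^2/(2N)>kh/2\ge N$.

Put $B=5\sqrt{d+N}$ and fix $S\subseteq H$ with $|S|=h$. An $h\times d$ standard Gaussian matrix has norm above $\sqrt h+\sqrt d+x$ with probability at most $e^{-x^2/2}$ [28]. So, except with probability $e^{-(d+N)/2}$, the matrix with rows $W_j-\theta^*$, $j\in S$, has norm at most $B$. In that case $S$ is tight for every benign client, and $\|\mu_S-\theta^*\|\le B/\sqrt h$.

By maximality, each benign client's family then contains a set $S'$ for which $T=S\cap S'$ has size at least $h^2/(2N)$. Tightness puts $\mu_T$ within $B/\sqrt{|T|}$ of both $\mu_S$ and $\mu_{S'}$. Hence each benign affine hull has squared distance at most $C(d+N)/N$ from $\theta^*$.

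The error $\|y_i^0-\theta^*\|^2$ is this squared distance plus the squared norm of the projected noise of $W_i'$. Given the first round, the noise terms sum to three times a chi-square variable with at most $2N^2/h$ degrees of freedom. For $C_1$ large enough, the event

$$E=\Big\{\sum_{i\in H}\|y_i^0-\theta^*\|^2\le\Lambda^2\Big\}$$

therefore satisfies $\mathbb P(E^c)\le2e^{-(d+N)/2}$.

We always have $\|y_i^0-\theta^*\|^2\le\|W_i-\theta^*\|^2+\|W_i'-\theta^*\|^2$ and $\|y_i-y_i^0\|\le2L\Lambda$. Thus $\mathbb E\|y_i-\theta^*\|^4$ is bounded by a polynomial in $d+N$. By Cauchy–Schwarz, $E^c$ contributes $O(1)$ to both expectations in the theorem. From now on, condition on an outcome of component (1) that lies in $E$.

**One client and one layer.** A benign vector $y_j^{\ell-1}(\tau)$ lies within $2(\ell-1)\Lambda$ of $y_j^0$, hence within $2\ell\Lambda$ of $y_i^0$. So the projections do not alter benign vectors.

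Fix $i\in H$, $\ell$ and $\tau$. Write $y=y_i^\ell(\tau)$, $\xi=V_i^\tau-\theta^*$ and $\bar b=\operatorname{avg}_{j\in H}b_j$. Define

$$\Gamma=\sum_jp_j^\ell e^{-\lambda g_j},\qquad \Gamma'=\exp\Big(-\frac\lambda4\operatorname*{avg}_{j\in H}\|b_j\|^2-2\lambda\langle\bar b,\xi\rangle\Big).$$

Let $\mathbb E_\tau$ condition on everything that happens before the samples $V^\tau$ are used. Under it, the vectors $\xi$ of the benign clients are independent $\mathcal N(0,3mI)$. Since $6\lambda m=1/4$, the Gaussian moment generating function gives $\mathbb E_\tau\Gamma'\le1$ and

$$\mathbb E_\tau e^{-\lambda g_j}=\exp\big(u_j-\lambda\|b_j\|^2/4\big),\qquad u_j=-2\lambda\langle b_j,y-\theta^*\rangle.$$

Both $\|b_j\|$ and $\|y-\theta^*\|$ are at most $4L\Lambda$, and $\lambda(4L\Lambda)^2\le1/16$. Therefore $|u_j|\le1/8$ and $u_j^2\le\lambda\|b_j\|^2/4$. We have $e^{u-u^2}\le1+u$ for $u\ge-1/2$, and $\sum_jp_j^\ell u_j=0$. Hence $\mathbb E_\tau\Gamma\le1$.

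It follows that $\mathbb E_\tau\sqrt{\Gamma\Gamma'}\le1$. Let $Y_\ell$ be the product of $\sqrt{\Gamma\Gamma'}$ over all benign clients and all passes in layer $\ell$. Conditional independence across clients gives $\mathbb EY_\ell\le1$.

The final weight of $j$ is $\exp(-\lambda\sum_\tau g_j)/(N\prod_\tau\Gamma)$. The geometric mean of these weights over $j\in H$ is at most $1/h$, so

$$-\lambda\sum_\tau\operatorname*{avg}_{j\in H}g_j\le\log\frac Nh+\sum_\tau\log\Gamma. \tag{4}$$

Expanding (2) gives the identity

$$\lambda\Big(\|y-\theta^*\|^2+\operatorname*{avg}_{j\in H}\big(\tfrac14\|b_j\|^2-\|a_j-\theta^*\|^2\big)\Big)=-\lambda\operatorname*{avg}_{j\in H}g_j+\log\Gamma'. \tag{5}$$

**Summing the layers.** With averages over $i,j\in H$ and $\tau\le m$, let

$$e_\ell=\operatorname{avg}\|y_i^\ell(\tau)-\theta^*\|^2,\qquad \delta_\ell=\operatorname{avg}\|y_i^\ell(\tau)-y_j^{\ell-1}(\tau)\|^2.$$

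Equations (4) and (5) give

$$e_\ell+\tfrac14\delta_\ell\le e_{\ell-1}+24\log\frac Nh+\frac{48}{|H|}\log Y_\ell. \tag{6}$$

Here $e_0\le\Lambda^2/h\le CL$ and $\mathbb E\log Y_\ell\le0$. So $\mathbb Ee_\ell\le CL$ for all $\ell\le L$, and the first claim follows by convexity.

The spread satisfies $s^2\le\operatorname{avg}_i\|y_i-z\|^2$ for any $z$. Take $z$ to be the average of $y_j^{\ell-1}(\tau)$ over $j\in H$, $\ell$ and $\tau$. Convexity and (6) yield

$$s^2\le\frac1L\sum_\ell\delta_\ell\le\frac{4e_0}L+96\log\frac Nh+\frac{192\,\zeta}{|H|},\qquad \zeta=\frac1L\sum_\ell\log Y_\ell.$$

By the AM–GM inequality, $\mathbb Ee^\zeta\le1$. Hence $\mathbb E\zeta\le0$ and $\mathbb P(\zeta>N)\le e^{-N}$, which proves the other two claims. ∎

### B. Proof of Theorem 5.3

We first prove the combinatorial fact responsible for the threshold.

**Lemma B.1 (Linear Growth).** Let $5h>3N$. Let $\mathcal Q$ be a family of $h$-element sets such that, for each point, the sets containing it have a union of size at most $N$. Fix a point $o$. Give level 1 to the sets containing $o$. Give level $\ell+1$ to the remaining sets that meet a set of level $\ell$. Then the sets of any one level have a union of size at most $125N$.

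*Proof.* Two intersecting sets share at least $g=2h-N$ points. The hypothesis gives $g>N/5$ and $g>h/3$. We use three consequences.

*(i) Expansion.* Let $U$ be a union of members of $\mathcal Q$, and let $U^+$ be the union of all members meeting $U$. Call two points adjacent if some member contains both. Every point of $U^+$ is adjacent to at least $g$ points of $U$, and every point is adjacent to at most $N$ points. So $|U^+|\le N|U|/g\le5|U|$.

*(ii) No claw.* No member meets three pairwise disjoint members, because $3g>h$.

*(iii) No net.* There are no pairwise intersecting members $Q_1,Q_2,Q_3$ and members $R_1,R_2,R_3$ such that $R_a$ meets $Q_{a'}$ exactly when $a=a'$. Otherwise each $Q_a$ would have at least $g$ points outside the other two. If the three sets have a common point, their union has size at least $h+2g=5h-2N>N$, a contradiction. If they do not, then $Q_1\cap Q_2$, $Q_1\cap Q_3$ and $Q_1\cap R_1$ are disjoint, which contradicts $3g>h$.

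Sets whose levels differ by at least two are disjoint. For each set of level at least 2, fix a *parent*, meaning a set of the previous level that meets it. We claim that disjoint sets $X,Y$ of the same level $\ell\ge4$ have disjoint parents $X',Y'$.

Let $G$ be the parent of $X'$, and $G'$ the parent of $G$. Then $X'$ misses $Y$, since otherwise it would meet the pairwise disjoint sets $X,Y,G$. Symmetrically, $Y'$ misses $X$. Suppose that $X'$ meets $Y'$. Then $Y'$ meets $G$, since otherwise $X'$ would meet the pairwise disjoint sets $X,Y',G$. But now $(X',Y',G)$ and $(X,Y,G')$ contradict (iii). This proves the claim.

By (i), the first three levels together cover at most $25N$ points. In a level $\ell\ge4$, take a maximal family of pairwise disjoint sets. Their ancestors in level 3 are pairwise disjoint, so this family covers at most $25N$ points. Every set of level $\ell$ meets it, and (i) gives the bound $125N$. ∎

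*Proof of Theorem 5.3.* Each step of a credible word changes the value by at most $r$. This proves the distance bound.

Assume now that the benign inputs are pairwise within $r$, and fix the transcript. It is independent of the depth $k$ and of the ranks. Let $i,j\in H$. By (3), any $h$-subset of $H$ containing $i$ and $j$ is a quorum at the word $i$. Also by (3), prefixing $i$ to a word that starts with $j$ preserves its state and its quorums. The same holds with $i$ and $j$ exchanged. Therefore

$$B_i(K-1)\subseteq B_j(K)\subseteq B_i(K+1). \tag{7}$$

**Stable depths.** Fix one $i\in H$. Consider the words that start with $i$ and have at most $K+2$ letters. There are at most $N^{K+2}$ of them. Equality of states partitions these words, and the partition can only become finer as $k$ grows. So it changes at most $N^{K+2}$ times.

With probability at least $1-1/K$, the partitions at depths $k$ and $k+1$ are thus the same. Fix such a $k$. For these words we then have

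$$[u]=[v]\ \Longrightarrow\ [ul]=[vl]\quad\text{for every client } l. \tag{8}$$

**The family of quorums.** Let $\mathcal Q$ consist of the sets $Q(u,S)=\{[uj]:j\in S\}$, where $u$ is a credible word from $i$ with at most $K$ steps and $S$ is a quorum at $u$. Each has $h$ elements, since a state records its last letter.

If $z=[uj]\in Q(u,S)$, then $Q(u,S)=\{[ujl]:l\in S\}$. By (8), the $N$-element set $\{[ujl]:l\le N\}$ depends only on $z$. It contains every member of $\mathcal Q$ through $z$. So Lemma B.1 applies with $o=[i]$.

For $1\le\ell\le K+1$, the set $B_i(\ell)$ is exactly the union of the first $\ell$ levels. In one direction, the quorums along a credible word give a chain of intersecting members starting at $[i]$. In the other, suppose $w$ is credible with at most $K$ steps, and $[w]=[uj]\in Q(u,S)$. Applying (8) twice gives, for $l,l'\in S$,

$$[wl]=[ul],\qquad [wll']=[ull']=[ul']=[wl'].$$

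So $S$ is a quorum at $w$, and $Q(w,S)=Q(u,S)$. Induction on the level gives the reverse inclusion.

**The lowest rank.** By (7), all benign clients select the same state if the lowest-ranked state of $B_i(K+1)$ lies in $B_i(K-1)$. This is certain if the two sets are equal.

Otherwise levels $1,\dots,K$ are all nonempty. Taking one set from each odd level shows that $|B_i(K+1)|\ge Kh/2$. By Lemma B.1, the failure probability is then

$$\frac{|B_i(K+1)\setminus B_i(K-1)|}{|B_i(K+1)|}\le\frac{250N}{Kh/2}<\frac{834}K.$$

Adding the probability $1/K$ of an unstable depth completes the proof. ∎

### C. Proof of Theorem 5.4

Fix a protocol with $(\eta,\rho)$-agreement and finite risk $\mathcal R$.

**Sharing data between two worlds.** Consider two executions, or *worlds*, with parameters $\theta$ and $\theta'$. Let $\varphi,\varphi'$ be the corresponding Gaussian densities. Draw $(Z,U)$ uniformly from the region under the graph of $\max(\varphi,\varphi')$, and give the data $Z$ to a client. Declare the client benign in the first world if $U\le\varphi(Z)$, and benign in the second if $U\le\varphi'(Z)$.

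Conditional on being benign in a given world, the client has exactly the correct data distribution for that world. It fails to be benign in both with probability at most $2\,\mathrm{TV}(\varphi,\varphi')\le\|\theta-\theta'\|$.

**The basic bound.** With no attack, the Gaussian minimax bound gives $\mathcal R\ge d/N$.

Next, share all $N$ clients independently between two worlds at distance $\beta/4$. With probability at least $1/2$, all but $\beta N/2$ clients are benign in both. On that event both executions are admissible, and their average squared errors sum to at least $(\beta/4)^2/4$. Hence $\mathcal R\ge c$.

**Trees of worlds.** Take $q=1$ for part (a) and $q=2$ for part (b), so that $\beta>q/(2q+1)$. Form $2q+1$ blocks of $b=\lfloor N/(2q+1)\rfloor$ client names. Any remaining clients are compromised and silent. Since $N$ is large, we can choose a constant $0<\gamma\le1/8$ with

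$$(q+1)(1-2\gamma)b\ge h.$$

Let $O_q$ be the graph whose vertices are the $q$-sets of blocks, with two sets adjacent when they are disjoint. Thus $O_1$ is a triangle and $O_2$ is the Petersen graph. Color each edge by the unique block that belongs to neither endpoint. The edges at a vertex have distinct colors.

A *scenario* consists of a tree of worlds, a parameter $\theta_w$ for each world $w$, and a graph homomorphism $F$ from the tree to $O_q$ that sends the edges at each world to distinct edges. We build a network from it as follows.

1. In each world $w$, create one copy of every client in the blocks outside $F(w)$.
2. For each edge $ww'$, identify the two copies of the block that colors its image.
3. Link two copies if they share a world.

Every copy lies in at most two worlds. A copy shared by $w$ and $w'$ is linked to its own block, to the blocks $F(w')$ in $w$, and to the blocks $F(w)$ in $w'$. So it is linked to at most one copy of each client, and it can run the protocol, treating absent clients as silent.

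Give the copies independent data and private randomness, and the same common coin. Shared copies receive data by the construction above. A copy lying only in $w$ receives $\mathcal N(\theta_w,I)$ data and is benign there. Let $H_w$ be the set of copies benign in $w$.

Condition on the scenario and on $H_w$, with $|H_w|\ge h$. The members of $H_w$ have independent $\mathcal N(\theta_w,I)$ data, independent of all other data. An adversary can simulate all other copies, of which only finitely many matter in a finite number of rounds. Hence the copies in $H_w$ take part in an admissible execution, and both guarantees of the protocol apply to them.

Call $w$ *sound* if both of the following hold:

- each of its blocks has at least $(1-2\gamma)b$ copies that are benign in all their worlds, so that $|H_w|\ge h$;
- fewer than $1/8$ of the pairs in $H_w^2$ have outputs more than $\eta$ apart.

In a sound world, some benign output is within $\eta$ of more than $7/8$ of the benign outputs. Let $y_w$ be such an output, chosen by smallest client name. In an unsound world, put $y_w=\theta_w$.

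**Lemma C.1.** In every scenario:

1. $\mathbb E\|y_w-\theta_w\|^2\le2\eta^2+3\mathcal R$.
2. Adjacent sound worlds satisfy $\|y_w-y_{w'}\|\le2\eta$.
3. If $\|\theta_w-\theta_{w'}\|\le\gamma$ for all neighbors $w'$ of $w$, then $w$ is unsound with probability at most $9\rho$.

*Proof.* In a sound world, one of the outputs within $\eta$ of $y_w$ has squared error at most $8/7$ times the benign average. This gives (1).

For (2), at least $3b/4$ copies are benign in both worlds. In each world, fewer than $3b/8$ benign outputs are more than $\eta$ from the chosen one. So some shared copy is within $\eta$ of both.

For (3), Hoeffding's inequality bounds the failure probability of the first condition by $3e^{-2\gamma^2b}$, which is at most $\rho$ by Assumption 5.1. By Markov's inequality, the probability that the first condition holds and the second fails is at most $8\rho$. ∎

Let $M$ be the largest integer with $M\equiv1\pmod5$ and $M+1\le1/(135\rho)$. Then

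$$M\ge6,\qquad M\ge\frac1{270\rho},\qquad 9\rho(M+1)\le\frac1{15}.$$

**Part (a).** Take a path of worlds $0,\dots,M$ winding around the triangle, with $\theta_t=t\gamma e_1$. All of them are sound with probability at least $14/15$. On that event,
$$\|y_0-\theta_0\|+\|y_M-\theta_M\|\ge M(\gamma-2\eta).$$
For $\eta\le\gamma/4$, Lemma C.1 gives $\frac{14}{15}M^2\gamma^2/4\le4(2\eta^2+3\mathcal R)$. Hence $\mathcal R\ge c\rho^{-2}$.

**Part (b): an invariant scenario.** Let $\mathbb T$ be the infinite 3-regular tree, with root $o$. Choose a uniformly random covering map $F:\mathbb T\to O_2$. That is, choose $F(o)$ uniformly and extend outward by uniformly random bijections between neighborhoods.

Independently, put $\kappa=\gamma M/10$ and let $(\theta_v)_{v\in\mathbb T}$ be the centered Gaussian Markov field with

$$\operatorname{Cov}(\theta_u,\theta_v)=\kappa^2e^{-\operatorname{dist}(u,v)/d}\,I.$$

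Neighbors satisfy $\mathbb E\|\theta_u-\theta_v\|^2\le2\kappa^2$.

Subdivide every edge $uv$ into a path of $M$ edges, and interpolate the parameters linearly. For each edge of the Petersen graph, fix a 5-cycle through it. Map the path from $u$ to $v$ around the cycle of $F(u)F(v)$, starting with the step from $F(u)$ to $F(v)$. Since $M\equiv1\pmod 5$, the path also ends with this step, and the construction is symmetric in $u$ and $v$. We obtain a scenario. The law of the entire configuration $\omega$, including data, coins and outputs, is invariant under automorphisms of $\mathbb T$.

Call an edge of $\mathbb T$ *open* if all $M+1$ worlds on it are sound. Five edges of $\mathbb T$ touch its endpoints. By Markov's inequality, the probability that the parameter changes by more than $\gamma M$ along one of them is at most $10\kappa^2/(\gamma M)^2=1/10$. So Lemma C.1 gives

$$p:=\mathbb P(\text{an edge is open})\ge1-\tfrac1{10}-\tfrac1{15}=\tfrac56.$$

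Across an open edge, $y$ changes by at most $2M\eta$.

Start a walk $X_t$ at $o$. At each step, pick one of the three incident edges uniformly, and cross it if it is open. We show that the outputs move slowly along this walk while the parameters move quickly.

**The outputs move slowly.** View $\mathbb T$ as the Cayley graph of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. Each generator acts on $\omega$ as a measure-preserving involution, and it preserves the event that its own edge at $o$ is open. Hence the configuration seen from $X_t$ is a stationary reversible Markov chain. Its transition operator $P$ is a self-adjoint contraction on $L^2$.

The function $y=y_o$ is square integrable by Lemma C.1. Since $1-x^d\le d(1-x)$ on $[-1,1]$, the spectral theorem gives

$$\mathbb E\|y_{X_d}-y_o\|^2=2\langle y,(I-P^d)y\rangle\le2d\langle y,(I-P)y\rangle=d\,\mathbb E\|y_{X_1}-y_o\|^2\le4dM^2\eta^2. \tag{9}$$

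**The parameters move quickly.** At a vertex with $a$ open edges, at most one of them leads toward $o$. The distance from $o$ therefore has drift at least $(a-2)/3$. By stationarity, $a$ has mean $3p$ at every time. Thus $\mathbb E\operatorname{dist}(o,X_d)\ge d(p-2/3)\ge d/6$. Since the distance is at most $d$,

$$\mathbb P\big(\operatorname{dist}(o,X_d)\ge d/12\big)\ge1/12.$$

The walk depends on the parameters, so we control all possible endpoints at once. If $\operatorname{dist}(o,v)\ge d/12$, then $\theta_v-\theta_o$ is an isotropic Gaussian with variance at least $2\kappa^2(1-e^{-1/12})\ge\kappa^2/7$ per coordinate.

A standard Gaussian vector $G\in\mathbb R^d$ satisfies $\mathbb P(\|G\|^2\le\epsilon d)\le(e\epsilon)^{d/2}$. Take $\epsilon=1/(144^2e)$. At most $3\cdot2^d$ vertices have distance in $[d/12,d]$ from $o$. Except with probability $3\cdot72^{-d}\le1/24$, all of them satisfy $\|\theta_v-\theta_o\|^2\ge\epsilon d\kappa^2/7$. Therefore

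$$\mathbb E\|\theta_{X_d}-\theta_o\|^2\ge\Big(\frac1{12}-\frac1{24}\Big)\frac{\epsilon d\kappa^2}7=\frac{\epsilon\,d\,\gamma^2M^2}{16800}. \tag{10}$$

**Comparison.** By stationarity, $y_{X_d}-\theta_{X_d}$ has the same law as $y_o-\theta_o$. The triangle inequality, Lemma C.1 and (9) give

$$\mathbb E\|\theta_{X_d}-\theta_o\|^2\le3\big(2(2\eta^2+3\mathcal R)+4dM^2\eta^2\big)\le18\mathcal R+24dM^2\eta^2.$$

If $\eta$ is at most a small enough multiple of $\gamma$, comparison with (10) yields $\mathcal R\ge c\,dM^2\ge c'\,d\rho^{-2}$. ∎

### D. Proof of Theorem 5.5

The lower bounds are Theorem 5.4.

For $\beta<2/5$, the median rule returns a vector within $8s$ of $\bar y$. Indeed, at least $5|H|/6>N/2$ benign vectors lie within $\sqrt6\,s$ of $\bar y$. So the selected ball has radius at most $2\sqrt6\,s$, and it contains one of these vectors.

If $\beta<1/3$, all benign clients apply the rule to the same list, so they agree. Theorem 5.2 bounds the risk by $C(d/N+1)$.

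If $1/3<\beta<2/5$, the inputs $x_i$ are pairwise within $r=16s_0+2$, except with probability $3e^{-N/2}\le\rho/2$. Theorem 5.3 then gives unanimity with total probability at least $1-\rho$. In all cases,
$$\|\hat\theta_i-\theta^*\|\le Kr+1+8s+\|\bar y-\theta^*\|,$$
so the risk is at most $C(d/N+\rho^{-2})$.

If $\beta>2/5$, the output is a correlated sample of $\mathcal N(y_i,a^2I)$ with $a=C/\rho$. Note that $\operatorname{avg}_{i,j\in H}\|y_i-y_j\|^2=2s^2$. By (1), the expected fraction of disagreeing pairs is at most $\sqrt2\,\mathbb Es/a\le\rho$. The risk is at most $C(d/N+1)+da^2\le C'd\rho^{-2}$.

Finally, for any $\beta$ the clients may output $y_i$ itself. The expected fraction of pairs more than $\eta$ apart is then at most $2\,\mathbb Es^2/\eta^2$. This is at most $\rho$ for $\eta\ge C/\sqrt\rho$. ∎

### E. Proofs of the Corollaries

*Proof of Corollary 5.6.* Broadcast the vectors $y_j$ using signatures. Client $i$ outputs $y_J$, where $J$ is a correlated sample from $\pi_i(j)\propto e^{-\|y_j-y_i\|/a}$ and $a=C/\rho$.

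The ratio $\pi_i/\pi_{i'}$ is at least $e^{-2\|y_i-y_{i'}\|/a}$, so $\mathrm{TV}(\pi_i,\pi_{i'})\le2\|y_i-y_{i'}\|/a$. Agreement follows from (1) and Theorem 5.2.

Let $\bar d_i=\operatorname{avg}_{j\in H}\|y_j-y_i\|$. By Jensen's inequality, the normalizer of $\pi_i$ is at least $he^{-\bar d_i/a}$. Hence, given the list, $\|y_J-y_i\|$ exceeds $\bar d_i+x$ with probability at most $(N/h)e^{-x/a}$. Since $\operatorname{avg}_i\bar d_i^{\,2}\le2s^2$, the risk is at most $C(d/N+1+a^2)$. ∎

*Proof of Corollary 5.7.* Put $\epsilon=\sqrt{(v+\log N)/n}$. Let $x_i$ minimize the empirical error of client $i$. Let $c_i(x)$ be the empirical error of $x$ minus that of $x_i$, divided by $\epsilon$. Define

$$\Delta=1+\max_{i,j\in H}\sup_x|c_i(x)-c_j(x)|.$$

By the VC uniform convergence bound and the bounded differences inequality, the largest deviation of any benign empirical error from its mean has expectation $O(\epsilon)$. So $\mathbb E\Delta=O(1)$.

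Run component (3) without the distance condition. The coin also picks $R$ uniformly in $[0,K]$. Client $i$ outputs the value of the lowest-ranked state in

$$\mathcal A_i(R)=\{z\in B_i(\lfloor R\rfloor):c_i(\text{value of }z)\le R\}.$$

This set contains $[i]$, and the output has expected excess error $O(K\epsilon)$.

For $R\in[2\Delta,K-\Delta]$, the argument for (7) gives $\mathcal A_i(R-\Delta)\subseteq \mathcal A_j(R)\subseteq \mathcal A_i(R+\Delta)$ for all $i,j\in H$. So unanimity fails with probability at most $\log\big(|\mathcal A_i(R+\Delta)|/|\mathcal A_i(R-\Delta)|\big)$. The integral of this bound over $R\in[2\Delta,K-\Delta]$ is at most $2\Delta\log\big(|\mathcal A_i(K)|/|\mathcal A_i(\Delta)|\big)$.

The set $\mathcal A_i(\Delta)$ contains $[j]$ for every $j\in H$. At a stable depth, Appendix B gives $|\mathcal A_i(K)|\le125NK$. The total failure probability is therefore at most

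$$\frac{1+\big(3+2\log(209K)\big)\,\mathbb E\Delta}{K},$$

which is at most $\rho$ for a suitable $K=O(\rho^{-1}\log(1/\rho))$. ∎
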